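# SHAPE IDENTIFICATION BY PEAK MOMENTS

Claude

*Autonomous unpublished manuscript*

Curves can be synchronized by equating "moments" computed from weights proportional to the $r$th power of each curve. In practice only low order moments are used, and $r$ is a tuning constant. We ask whether curves whose low order moments agree at every power must have the same shape. The obstacle is that normalizing the weights discards an unknown function of $r$. We show that a curve with at most $p$ peaks and a unique, smooth, nondegenerate maximum is determined, among all curves with at most $p$ peaks, by its first $2p$ moments. In general $2p-1$ moments do not suffice. When the maximum is a corner or cusp of order $\beta$, there is a transition at $\beta=1/2$. Uniqueness among such curves holds for every $\beta\ge 1/2$, while for every $\beta<1/2$ there are different single peaked curves with the same mean and variance at all powers. The method also extends a uniqueness theorem for ratios of Laplace transforms.

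**1. Introduction.** Functional data usually need to be aligned before they are analyzed. Classical procedures match landmarks [Kneip and Gasser (1992)] or move each curve toward a target [Ramsay and Li (1998)]. James (2007) proposed converting each curve $g$ into a probability density, called a feature function, and matching the moments of these densities. His data analysis and simulations rely on

$$I_g^{\max}(t)\propto (g(t)-\min g)^r$$

and its counterpart for troughs. The motivation is that moments should describe the shape of a curve much as they describe a distribution.

For fixed $r$ and a bounded time interval, this is true if moments of every order are available. However, it is the low order moments that are used and interpreted, and these can be computed at any power. Small values of $r$ spread the weight over the whole curve, while large values concentrate it at the top. Suppose that matching the mean and variance of two single peaked curves gives the same linear warp whichever $r$ is chosen. Does that warp align the curves exactly? More generally, how many moments, viewed as functions of $r$, determine a curve? We are not aware of an earlier treatment of these questions.

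Several lines of work are related. Liu and Müller (2004) and Chakraborty and Panaretos (2021) register curves through an entire distribution function attached to each curve, which amounts to using moments of all orders. If the unnormalized integrals $\int t^kg^r\,dt$ were known, Laplace inversion would give the moments of each level set, and Markov's classical theory would recover a union of finitely many intervals from these [Krein and Nudelman (1977)]. Unnormalized integrals also underlie the recovery of a potential well in Guillemin and Wang (2009), while Gomez (2026) discusses what $\int g^r\,dt$ alone fails to determine. In our problem only ratios of such integrals are known, so the levels cannot be treated separately.

The closest result is that of Konstantopoulos and Yuan (2020), who were motivated by auction theory. They show that a ratio of Laplace transforms $\widehat{f^n}/\widehat{f^m}$ determines $f$ among positive nondecreasing functions that are right analytic at every point of $[0,\infty)$. For a symmetric curve with one peak, our question is their case $n=3$, $m=1$, with $f$ the half width of the level sets. Their theorem does not cover an ordinary smooth peak, for which $f(u)$ behaves like $\sqrt u$. Nor does it address asymmetry or several peaks.

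Section 2 defines the curves and their moments. Section 3 gives the exact number of moments required, a converse to Theorem 1 of James (2007), and an extension of the Konstantopoulos–Yuan theorem. Corners and cusps are treated in Section 4, and Section 5 describes what remains open. The proofs are in the Appendix.

**2. The peak moments of a curve.** We assume that the baseline has been subtracted. Thus a *curve* is a continuous function $g\ge0$ on a closed interval, bounded or not, extended by zero outside it. We require $\int g\,dt>0$ and $\int|t|^kg\,dt<\infty$ for all $k\ge0$. A curve has *at most $p$ peaks* if the line can be divided into $p$ intervals, on each of which $g$ is first nondecreasing and then nonincreasing. Two curves have the *same shape* if they are proportional.

The *peak moments* of $g$ are

$$\mu_g^{(1)}(r)=\frac{\int t\,g(t)^r\,dt}{\int g(t)^r\,dt},\qquad \mu_g^{(k)}(r)=\frac{\int (t-\mu_g^{(1)}(r))^k g(t)^r\,dt}{\int g(t)^r\,dt},\quad k\ge2 .$$

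We say that the first $K$ peak moments of $g$ and $h$ *agree* if $\mu_g^{(k)}(r)=\mu_h^{(k)}(r)$ for $k=1,\dots,K$ and $r=1,2,\dots$.

Uniqueness is not just a matter of counting unknown functions. Suppose that $g$ is even on $[-1,1]$ and satisfies $g(t^3)=3g(t)$, as $\log(1/|t|)$ does. The substitution $s=t^3$ gives $\mu_g^{(2)}(r)=3^{-r-1}$. Infinitely many unimodal functions satisfy this relation, and all have the same mean and variance. They fail to be curves only because they are unbounded. Hence behavior at the maximum must play a role.

Write $e(s)=O_j(s^\theta)$ if $e$ has $j$ continuous derivatives and $|e^{(i)}(s)|\le Cs^{\theta-i}$ for $0\le i\le j$. Unless stated otherwise, this refers to small $s>0$. We say that $g$ has a *regular summit of order* $\beta>0$ if it attains its maximum at a single point $t_0$ and, for some $c_+,c_-,\eta>0$,

$$\frac{g(t_0\pm s)}{g(t_0)}=1-c_\pm s^\beta+O_J(s^{\beta+\eta}),\qquad J=\lfloor\nu\rfloor+2,\quad \nu=1/\beta. \tag{1}$$

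The *asymmetry* of the summit is

$$\kappa=\frac12\,\frac{c_+^{-\nu}-c_-^{-\nu}}{c_+^{-\nu}+c_-^{-\nu}}\in\left(-\tfrac12,\tfrac12\right),$$

and the summit is *balanced* if $\kappa=0$. For example, a unique maximum near which $g$ is $C^3$, with $g''(t_0)<0$, is a balanced regular summit of order 2. Balance concerns only the leading term in (1). The curve itself may be far from symmetric, and it need not be differentiable away from $t_0$.

Our analysis uses level sets. Scale $g$ to have maximum one and put

$$A(u)=\{t:g(t)\ge e^{-u}\},\qquad m_k(u)=\int_{A(u)}t^k\,dt .$$

Define $\tilde A$ and $\tilde m_k$ in the same way from a second curve $h$. By Fubini's theorem, $\int t^kg^r\,dt=r\int_0^\infty e^{-ru}m_k(u)\,du$. A Laplace transform is determined by its values at the positive integers, and equality of the first $K$ moments above is equivalent to equality of the first $K$ raw moments. Hence the first $K$ peak moments agree if and only if

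$$m_0*\tilde m_k=m_k*\tilde m_0,\qquad k=1,\dots,K, \tag{2}$$

where $*$ denotes convolution on $[0,\infty)$.

**3. Identification of shape.**

3.1. *The number of moments.* Our main result places a local condition on one curve and no smoothness condition on the other.

THEOREM 1. *Let $g$ and $h$ be curves with at most $p$ peaks, and suppose that $g$ has a balanced regular summit, of any order. If the first $2p$ peak moments of $g$ and $h$ agree, then $g$ and $h$ have the same shape.*

The proof follows the level sets downward from the summit. Equation (2) becomes a nonlinear Volterra system that is singular at $u=0$. We show that it can leave the singularity in only one way. An interpolation inequality then carries uniqueness through all lower levels, including those at which peaks appear or merge.

The number of moments cannot be reduced, even if both summits are known.

THEOREM 2. *For every $p\ge1$ there are two compactly supported curves with $p$ peaks that have different shapes, but whose first $2p-1$ peak moments are equal for all $r>0$. The curves coincide near a balanced regular summit of order 2.*

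3.2. *Consequences for alignment.* Theorem 1 and Corollary 1 of James (2007) show that $h(t)=g((t-a)/b)$, with $b>0$, satisfies

$$\mu_h^{(1)}(r)=b\mu_g^{(1)}(r)+a,\qquad \mu_h^{(k)}(r)=b^k\mu_g^{(k)}(r),\quad k\ge2. \tag{3}$$

Applying Theorem 1 to $g((t-a)/b)$ and an arbitrary $h$ gives a converse.

COROLLARY 1. *Let $g$ and $h$ have at most $p$ peaks, and let $g$ have a balanced regular summit. If (3) holds for $k\le2p$ and $r=1,2,\dots$, then $h(t)$ is proportional to $g((t-a)/b)$. In particular, when $p=1$, the curves differ only by a linear warp and a constant factor if and only if*

$$b_r=\{\mu_h^{(2)}(r)/\mu_g^{(2)}(r)\}^{1/2}\quad\text{and}\quad a_r=\mu_h^{(1)}(r)-b_r\mu_g^{(1)}(r)$$

*do not depend on $r$.*

Thus, for single peaked curves, every departure from the linear warping model shows up as sensitivity to the choice of $r$. Theorem 1 also applies to nonlinear warps, because a warp does not change the number of peaks. An increasing homeomorphism that matches the first $2p$ peak moments of $h$ to those of $g$ must align the curves exactly, however rough it is.

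3.3. *Ratios of Laplace transforms.* The scalar form of the argument applies to the problem of Konstantopoulos and Yuan (2020) for all exponents.

THEOREM 3. *Let $m\neq n$ be positive numbers. Let $f_1$ and $f_2$ be nondecreasing, right continuous functions of exponential order on $[0,\infty)$, positive on $(0,\infty)$. Suppose that, for some $c,\eta>0$ and $\theta\ge0$, we have $f_1(u)=cu^\theta+O_j(u^{\theta+\eta})$ for every $j$. If $\widehat{f_1^n}/\widehat{f_1^m}=\widehat{f_2^n}/\widehat{f_2^m}$ for all large arguments, then $f_1=f_2$.*

The condition on $f_1$ holds if it is right analytic at zero. Hence Theorem 3 contains their Theorem 2, which requires both functions to be right analytic everywhere.

**4. Corners and cusps.** At an unbalanced summit, the equations for the mean and variance interact at leading order. Their joint behavior is governed by

$$\chi(\zeta)=\tfrac14-\kappa^2+2\kappa^2M_1(\zeta)-\left(\kappa^2+\tfrac1{12}\right)M_2(\zeta), \tag{4}$$

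where

$$M_k(\zeta)=\frac{\Gamma((k+1)\nu+1)\,\Gamma(\nu+1+\zeta)}{\Gamma(\nu+1)\,\Gamma((k+1)\nu+1+\zeta)} .$$

A zero $\zeta$ corresponds to a relative change $u^\zeta$ in the width of the level sets that the mean and variance do not detect to first order. If $\operatorname{Re}\zeta>0$, this change dies out at the summit. The next result shows that the first order calculation gives the exact criterion.

THEOREM 4. *Fix $\beta>0$ and $|\kappa|<1/2$.*

(a) *Suppose that $\chi$ has no zero with positive real part. Let $g$ have a regular summit of order $\beta$ and asymmetry $\kappa$, and let $h$ have any regular summit. If both have at most $p$ peaks and their first $2p$ peak moments agree, then they have the same shape.*

(b) *Suppose that $\chi$ has a zero with positive real part. Then there are two single peaked curves on the real line that have different shapes, but whose first two peak moments are equal for all $r>0$. Both have regular summits of order $\beta$ and asymmetry $\kappa$.*

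COROLLARY 2. *If $\beta\ge1/2$, case* (a) *holds for every $\kappa$. If $\beta<1/2$, case* (b) *holds whenever $|\kappa|$ is sufficiently close to $1/2$.*

Hence a corner or a square root cusp causes no ambiguity, however lopsided it is. By Theorem 1, neither does a balanced cusp, however sharp. Failure requires sharpness and asymmetry together.

**5. Discussion.** The results give a precise sense in which low order moments describe shape. Once the power $r$ is allowed to vary, two moments per peak are sufficient and, in general, necessary.

Several questions remain. Our results concern exact moments, and we have not bounded the effect of noise or of using finitely many powers. We have not treated a curve $g$ with tied or infinitely flat maxima. In particular, the conjecture of Konstantopoulos and Yuan (2020) for arbitrary distribution functions is not settled. Theorem 4(a), unlike Theorem 1, assumes that both summits are regular. Finally, we do not know how many additional moments restore uniqueness in case (b).

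## APPENDIX

Throughout, $C$ denotes a constant that may change between appearances, and $\delta$ is the unit for convolution. Put

$$\Phi_\alpha(u)=\frac{u^{\alpha-1}}{\Gamma(\alpha)},\qquad \Psi_\alpha=\frac{\Gamma(\nu+\alpha+1)}{\Gamma(\nu+1)}\,\Phi_\alpha .$$

Then $\Phi_\alpha*\Phi_{\alpha'}=\Phi_{\alpha+\alpha'}$, so convolution with $\Phi_\alpha$ is injective. If $B_\alpha$ has the Beta$(\nu+1,\alpha)$ distribution, then

$$\Psi_\alpha*(u^\nu y)=u^{\nu+\alpha}\,E\,y(uB_\alpha),\qquad M_k(\zeta)=E\,B_{k\nu}^{\zeta}. \tag{5}$$

**A.1. Proof of Theorem 1.** We first establish four lemmas. None of them assumes that $\kappa=0$. The first is a form of Abel inversion.

LEMMA A.1. (a) *If $\theta>\nu$ and $e=O_{J+j}(u^\theta)$ on $(0,u_1]$ or on $(0,\infty)$, then $e=u^\nu*e_1$ there, with $e_1=O_j(u^{\theta-\nu-1})$.*

(b) *Suppose that $F=u^\nu+O_J(u^{\nu+\eta})$ and $H=\lambda u^{\nu+\alpha}+O_J(u^{\nu+\alpha+\eta})$ on $(0,u_1]$, where $\alpha>0$. Then $H=\rho*F$ with $\rho=\lambda\Psi_\alpha+O(u^{\alpha+\eta-1})$. Moreover, convolution with $F$ is injective on $L^1[0,u_1]$.*

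PROOF. (a) Let $\sigma=J-\nu-1\in(0,1]$. Differentiation under the integral gives

$$Q(u):=(\Phi_\sigma*e)(u)=u^\sigma\int_0^1\Phi_\sigma(1-v)e(uv)\,dv=O_{J+j}(u^{\theta+\sigma}).$$

Since $\theta+\sigma>J-1$, the functions $Q,\dots,Q^{(J-1)}$ vanish at zero and $Q^{(J)}$ is locally integrable. Hence $Q=\Phi_J*Q^{(J)}$. Canceling $\Phi_\sigma$ gives $e=\Phi_{\nu+1}*Q^{(J)}$.

(b) By (a), $F=u^\nu*(\delta+e_0)$ with $|e_0|\le C\Phi_\eta$. Also $H=u^\nu*(\lambda\Psi_\alpha+e_1)$ with $e_1=O(u^{\alpha+\eta-1})$. The series $e_2=\sum_{n\ge1}(-e_0)^{*n}$ is dominated by $\sum_{n\ge1}C^n\Phi_{n\eta}=O(u^{\eta-1})$, and $\delta+e_2$ is the inverse of $\delta+e_0$. This proves injectivity, and we take $\rho=(\lambda\Psi_\alpha+e_1)*(\delta+e_2)$. $\square$

A.1.1. *Reduction to a Volterra system.* Let $g$ and $h$ have at most $p$ peaks, let $g$ have a regular summit, and assume (2) with $K=2p$. After a common linear change of time, we may take $t_0=0$ and $c_+^{-\nu}+c_-^{-\nu}=1$. Then, for $u\le u_1$ with $u_1$ small, $A(u)$ is an interval with endpoints

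$$x_\pm(u)=\kappa_\pm u^\nu+O_J(u^{\nu+\eta}),\qquad \kappa_\pm=\kappa\pm\tfrac12, \tag{6}$$

where $\eta>0$ may have been reduced. Indeed, (1) says that $\log(-\log g(\pm s))$ is a linear function of $\log s$ plus a remainder that decays exponentially, with $J$ derivatives, as $\log s\to-\infty$. This property is preserved by inversion. For the same reason, (6) implies (1).

It follows that $m_k=\lambda_ku^{(k+1)\nu}+O_J(u^{(k+1)\nu+\eta})$, with $\lambda_0=1$, $\lambda_1=\kappa$ and $\lambda_2=\kappa^2+1/12$. By Lemma A.1,

$$m_k=\rho_k*m_0,\qquad \rho_k=\lambda_k\Psi_{k\nu}+O(u^{k\nu+\eta-1}),\qquad k\ge1. \tag{7}$$

Put $d_k=\tilde m_k-m_k$. Canceling $m_0$ in (2) gives

$$\tilde m_k=\rho_k*\tilde m_0,\qquad d_k=\rho_k*d_0,\qquad 1\le k\le2p. \tag{8}$$

These identities hold at every point of $(0,u_1)$, since both sides are right continuous.

The function $\tilde m_0$ is positive and nondecreasing, so (8) gives $\tilde m_2\le Cu^{2\nu}\tilde m_0$. Thus $\tilde A(u)$ contains a point within $Cu^\nu$ of zero, and hence $h(0)=1$. Being piecewise monotone, $h$ is monotone on $[-\epsilon,0]$ and on $[0,\epsilon]$ for some $\epsilon>0$. Therefore, for $u\le u_1$,

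$$\tilde A(u)=[\tilde x_-(u),\tilde x_+(u)]\cup R(u),\qquad \tilde x_-\le0\le\tilde x_+,$$

where $R(u)=\tilde A(u)\setminus[-\epsilon,\epsilon]$ lies in a fixed bounded set. When $p=1$ we choose $\epsilon$ so large that $R(u)$ is empty.

LEMMA A.2. *If $\tilde A(u)=A(u)$ up to null sets for all $u$ in some interval $(0,u_0]$, then $h=g$.*

PROOF. We use a quantitative form of Markov's sign change argument. For $u\ge u_0$, both level sets contain a fixed interval $(-\epsilon_0,\epsilon_0)$. The function $D=1_{\tilde A(u)}-1_{A(u)}$ is, up to a null set, a step function of total variation at most $4p$. Let $V_1,\dots,V_n$ be the maximal intervals on which it is a nonzero constant. Each contributes 2 to the variation, so $n\le2p$. None meets $(-\epsilon_0,\epsilon_0)$.

Consider the map $P\mapsto(\int_{V_i}tP(t)\,dt)_{i\le n}$ on polynomials of degree less than $n$. A polynomial in its kernel has a zero inside each $V_i$, so the map is bijective. Choosing the $i$th integral to be the sign of $D$ on $V_i$ gives $\int tPD\,dt=n$. Hence

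$$d_1(u)=\dots=d_{2p}(u)=0\quad\text{implies}\quad D=0\text{ almost everywhere}. \tag{9}$$

Next choose the $i$th integral to be the length of $V_i$, so that $d_0=\int tPD\,dt$. Then $1-tP(t)$ has a zero $t_i$ inside each $V_i$, and so equals $\prod_i(1-t/t_i)$. Bounding its coefficients gives

$$|d_0(u)|\le C_0\sum_{k=1}^{2p}|d_k(u)|,\qquad C_0=(1+1/\epsilon_0)^{2p},\quad u\ge u_0. \tag{10}$$

Fix $0<\tau<u_1$ with $C_0\sum_k\int_0^\tau|\rho_k|\,du\le1/2$. Suppose that the level sets agree up to some $v\ge u_0$. By (2), $m_0*d_k(v+\cdot)=m_k*d_0(v+\cdot)$. Using (7) and canceling $m_0$, we obtain $d_k(v+\cdot)=\rho_k*d_0(v+\cdot)$ on $[0,\tau]$. By (10), the supremum of $|d_0|$ over $[v,v+\tau]$ is at most half of itself. Hence $d_0$, and then each $d_k$, vanishes there. By (9), the level sets agree up to $v+\tau$. Induction completes the proof. $\square$

LEMMA A.3. *Suppose that $\tilde x_\pm\sim x_\pm$ and $\tilde m_0\sim m_0$ as $u\to0$. Put $y=u^{-\nu}d_0$ and $S(u)=\sup_{0<v\le u}|y(v)|$. Then*

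$$(\tfrac14-\kappa^2)\,y(u)+2\kappa^2E\,y(uB_\nu)-(\kappa^2+\tfrac1{12})\,E\,y(uB_{2\nu})=o(S(u)). \tag{11}$$

*If $S(u)=0$ for some $u>0$, then $h=g$.*

PROOF. By (5), (7) and (8),

$$d_k=u^{(k+1)\nu}\{\lambda_kE\,y(uB_{k\nu})+O(u^\eta S)\},\qquad 1\le k\le2p. \tag{12}$$

Let $\xi_\pm=\pm(\tilde x_\pm-x_\pm)$ and $X=|\xi_+|+|\xi_-|$. The mean value theorem gives a second expression,

$$d_k=u^{k\nu}\{\kappa_+^k\xi_++\kappa_-^k\xi_-+o(X)\}+\int_Rt^k\,dt. \tag{13}$$

Since $\kappa_+-\kappa_-=1$, the cases $k=0,1$ show that $X\le C(u^\nu S+u^{-\nu}|R|)$. If $p\ge2$, the case $k=4$ gives

$$\epsilon^4|R|\le Cu^{5\nu}S+Cu^{4\nu}X\le Cu^{5\nu}S+Cu^{3\nu}|R| .$$

Thus, for every $p$ and small $u$,

$$|R|\le Cu^{5\nu}S,\qquad X\le Cu^\nu S. \tag{14}$$

The numbers $\kappa_\pm$ are the roots of $t^2-2\kappa t+\kappa^2-1/4$. Hence (13) and (14) give

$$d_2-2\kappa u^\nu d_1+(\kappa^2-\tfrac14)u^{2\nu}d_0=o(u^{3\nu}S).$$

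Substituting (12) proves (11). The last assertion follows from (14) and Lemma A.2. $\square$

The next lemma is an a priori estimate of a type familiar for the equation $G^q=\rho*G$ [see, e.g., Bushell and Okrasiński (1990)].

LEMMA A.4. *Let $q>1$ and $\alpha=(q-1)\nu$. Suppose that $G$ is positive and nondecreasing for $u>0$ and that, as $u\to0$,*

$$\Psi_\alpha*G\le CG^q,\qquad G^q=\Psi_\alpha*G+o(u^\alpha G).$$

*Then $G\sim u^\nu$.*

PROOF. Monotonicity gives $\Psi_\alpha*G\le Cu^\alpha G$, so the second hypothesis yields $G\le Cu^\nu$.

For a lower bound, the first hypothesis gives $G(v)^q\ge c(v-v')^\alpha G(v')$ for $v'<v$, with $c>0$. Put $v_j=(1+2^{-j})u/2$ and $Y_j=G(v_j)/u^\nu$. Then $Y_j^q\ge c2^{-(j+2)\alpha}Y_{j+1}$, so

$$\log Y_0\ge\sum_{j<n}q^{-j-1}\log(c2^{-(j+2)\alpha})+q^{-n}\log Y_n .$$

Since $Y_n\ge G(u/2)/u^\nu>0$, letting $n\to\infty$ gives a positive lower bound for $Y_0$ that does not depend on $u$.

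Thus $Y=u^{-\nu}G$ is bounded away from zero and infinity. By (5), $Y(u)^q=E\,Y(uB_\alpha)+o(1)$. Its upper and lower limits at zero therefore satisfy $\overline Y^{\,q}\le\overline Y$ and $\underline Y^{\,q}\ge\underline Y$, so both equal one. $\square$

A.1.2. *Proof of the theorem.* Now let $\kappa=0$. By (7), $\rho_1=o(u^{\nu-1})$, $\rho_2\sim\Psi_{2\nu}/12$ and $|\rho_4|\le Cu^{2\nu}\rho_2$ near zero. If $p\ge2$, then (8) gives

$$\epsilon^4|R|\le\tilde m_4\le Cu^{2\nu}\tilde m_2\le Cu^{4\nu}\tilde m_0 .$$

So, for every $p$, the contributions of $R$ to $\tilde m_0$, $\tilde m_1$ and $\tilde m_2$ are $o(\tilde m_0)$, $o(u^\nu\tilde m_0)$ and $o(\tilde m_2)$, respectively.

Let $\ell$ and $w$ be the length and midpoint of $[\tilde x_-,\tilde x_+]$. Then $\ell\sim\tilde m_0$ and $|w|\le\ell/2$. The cases $k=1,2$ of (8) give

$$w=o(u^\nu),\qquad \ell^3+12\ell w^2\sim\Psi_{2\nu}*\tilde m_0 .$$

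Hence $G=\tilde m_0$ satisfies the hypotheses of Lemma A.4 with $q=3$, the first because $|w|\le\ell/2$ and the second because $w=o(u^\nu)$. It follows that $\tilde m_0\sim u^\nu$ and $\tilde x_\pm\sim\pm u^\nu/2$.

Lemma A.3 now applies, and (11) reads $y(u)=\frac13E\,y(uB_{2\nu})+o(S(u))$. Therefore $S(u)\le S(u)/2$ for small $u$. Thus $S(u)=0$ and $h=g$. $\square$

**A.2. Proof of Theorem 2.** Let

$$g(t)=\sum_{j=1}^pH_j\{1-(t-3j)^2\}_+,\qquad H_1=1,\quad H_2=\dots=H_p=\tfrac12 .$$

Put $n_k(y)=\int_{\{g>y\}}t^k\,dt$. For $0\le y\le1/3$, the set $\{g>y\}$ has $2p$ distinct endpoints $x_1(y)<\dots<x_{2p}(y)$. Each is a smooth function with nonvanishing derivative.

Take a smooth, nonzero $\phi\ge0$ supported in $[1/8,1/4]$, and define

$$e_k(y)=\int\phi(v)\,n_k(y/v)\,dv .$$

This function vanishes for $y\ge1/4$. It is smooth for $y>0$, as the substitution $v=y/w$ shows. It is also smooth on $[0,1/24)$, because $n_k$ is smooth on $[0,1/3]$.

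Consider the $2p$ equations

$$\sum_{i=1}^{2p}(-1)^i\frac{\tilde x_i^{\,k+1}}{k+1}=n_k(y)+s\,e_k(y),\qquad k=0,\dots,2p-1 .$$

When $s=0$ they are solved by $\tilde x_i=x_i(y)$, and the Jacobian is a nonsingular Vandermonde matrix up to signs. By the implicit function theorem and compactness, for small $s>0$ there is a solution that is $C^1$ close to $x(y)$ on $[0,1/3]$ and equal to it for $y\ge1/4$. The new endpoints keep their order and strict monotonicity. They therefore define a continuous, compactly supported curve $h$ with $p$ peaks, whose level sets above height $1/4$ are those of $g$.

For $0\le k\le2p-1$ and $r>0$,

$$\int t^kh^r\,dt=r\int_0^1y^{r-1}(n_k+se_k)\,dy=\left\{1+s\int\phi(v)v^r\,dv\right\}\int t^kg^r\,dt .$$

The factor in braces does not depend on $k$, so it cancels from the peak moments. It exceeds one, while both curves have maximum one. Hence they are not proportional. $\square$

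**A.3. Proof of Theorem 3.** We may assume that $n>m$ and $c=1$. Put $q=n/m$, $F=f_1^m$, $G=f_2^m$ and $d=G-F$. The hypothesis becomes $F*G^q=F^q*G$.

Suppose that $\theta>0$, and let $\nu=m\theta$ and $\alpha=(q-1)\nu$. Lemma A.1 gives $F^q=\rho*F$ and $G^q=\rho*G$ near zero, with $\rho\sim\Psi_\alpha$. By Lemma A.4, $G\sim u^\nu$. Subtracting the two equations shows that $y=u^{-\nu}d$ satisfies

$$q\,y(u)=E\,y(uB_\alpha)+o\Big(\sup_{v\le u}|y(v)|\Big).$$

Since $q>1$, we have $d=0$ on some interval $[0,u_0]$.

If $d=0$ on $[0,v]$ with $v\ge u_0$, then canceling $F$ as in Lemma A.2 gives

$$qF(u_0)^{q-1}|d(v+\cdot)|\le|(G^q-F^q)(v+\cdot)|\le|\rho|*|d(v+\cdot)|$$

on a fixed interval. Hence $d=0$ on $[0,v+\tau]$, with $\tau>0$ independent of $v$. Therefore $d=0$ everywhere.

If $\theta=0$, then $F=1*(\delta+F')$ and $F^q=1*(\delta+(F^q)')$ near zero. The series in Lemma A.1 gives $F^q=(\delta+\rho)*F$ with $\rho$ integrable, and again allows $F$ to be canceled. Hence $G^q-G=\rho*G=o(G)$, so $G(0)=1$ and $F,G\ge1$. The derivative of $x^q-x$ is at least $q-1$ on $[1,\infty)$. The same continuation argument now applies, starting at $v=0$, with $(q-1)|d(v+\cdot)|\le|\rho|*|d(v+\cdot)|$. $\square$

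**A.4. Proof of Corollary 2.** This proof only locates the zeros of $\chi$ and does not use Theorem 4. Suppose first that $\nu\le2$, and write

$$\frac{\chi}{M_1}=\frac{1/4-\kappa^2}{M_1}+2\kappa^2-\left(\kappa^2+\tfrac1{12}\right)\frac{M_2}{M_1}.$$

For real $\zeta\ge0$, both $M_1$ and $M_2/M_1$ are moments of Beta variables and lie in $(0,1]$. Hence $\chi/M_1\ge1/6$.

Now let $\operatorname{Re}\zeta\ge0$ and $\operatorname{Im}\zeta>0$. Both $1/M_1$ and $M_1/M_2$ are positive multiples of a ratio $\Gamma(z+\nu)/\Gamma(z)$ with $\operatorname{Re}z\ge1$ and $\operatorname{Im}z>0$. This ratio has argument $\int_0^\nu\operatorname{Im}\psi(z+v)\,dv$, where $\psi$ is the digamma function. For $x\ge1$ and $y>0$,

$$0<\operatorname{Im}\psi(x+iy)=\sum_{n\ge0}\frac{y}{(x+n)^2+y^2}<\int_0^\infty\frac{y\,dv}{v^2+y^2}=\frac\pi2 .$$

Both arguments therefore lie in $(0,\pi)$. Thus $\operatorname{Im}(1/M_1)>0>\operatorname{Im}(M_2/M_1)$, and $\operatorname{Im}(\chi/M_1)>0$. The case $\operatorname{Im}\zeta<0$ follows by conjugation.

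Suppose next that $\nu>2$, and let $\varepsilon=1/4-\kappa^2\to0$. By Stirling's formula, $M_1(\zeta)\sim C_1\zeta^{-\nu}$ with $C_1>0$, and $M_2(\zeta)=O(|\zeta|^{-2\nu})$, as $\zeta\to\infty$ in the right half plane. Hence

$$\varepsilon^{-1}\chi(\varepsilon^{-1/\nu}z)\to1+\tfrac12C_1z^{-\nu}$$

locally uniformly on $\operatorname{Re}z>0$. The limit vanishes at $(C_1/2)^{1/\nu}e^{i\pi/\nu}$, which has positive real part because $\nu>2$. By Hurwitz's theorem, $\chi$ has a zero with positive real part for all small $\varepsilon$. $\square$

**A.5. Proof of Theorem 4.**

A.5.1. *Proof of part* (a). We use the reduction of Section A.1.1, which shows that the summit of $h$ is at zero. Let it have order $1/\tilde\nu$ and asymmetry $\tilde\kappa$, and write $\tilde m_0\sim Lu^{\tilde\nu}$. Comparing orders in $\tilde m_2=\rho_2*\tilde m_0$ gives $3\tilde\nu=2\nu+\tilde\nu$, so $\tilde\nu=\nu$. Comparing leading coefficients in (8) gives

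$$L\tilde\kappa=\kappa,\qquad L^2(\tilde\kappa^2+\tfrac1{12})=\kappa^2+\tfrac1{12}.$$

Hence $L=1$ and $\tilde\kappa=\kappa$. Lemma A.3 applies, and $y=O(u^\eta)$ for some $\eta>0$.

Put $z(x)=e^{-\eta x}y(e^x)$ and $Z(x)=\sup_{x'\le x}|z(x')|<\infty$. Since $S(e^x)\le e^{\eta x}Z(x)$, equation (11) becomes

$$z(x)+\int_0^\infty\varphi(v)z(x-v)\,dv=o(Z(x)),\qquad x\to-\infty. \tag{15}$$

Here $\varphi\in L^1(0,\infty)$ and, by (4) and (5), $1+\hat\varphi(\zeta)=\chi(\zeta+\eta)/(1/4-\kappa^2)$.

The Paley–Wiener theorem states that if $\varphi\in L^1(0,\infty)$ and $1+\hat\varphi$ has no zero in $\operatorname{Re}\zeta\ge0$, then $\delta+\varphi$ has a convolution inverse $\delta+\varphi_1$ with $\varphi_1\in L^1(0,\infty)$ [Gripenberg, Londen and Staffans (1990), Chapter 2, Theorem 4.1]. Applying this inverse to (15) gives $Z(x)=o(Z(x))$. Hence $y$ vanishes near zero, and $h=g$ by Lemma A.3. $\square$

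A.5.2. *Proof of part* (b). By Section A.4, we must have $\nu>2$. We construct $g$, find a second solution of (8) near the summit, and continue it to all levels.

*The first curve.* Choose a smooth function $\omega$ that equals $\kappa$ on $(0,1]$, vanishes for large $u$, and satisfies

$$\sup_u\{|\omega(u)|+|u\omega'(u)|/\nu\}<\tfrac12. \tag{16}$$

This is possible by letting $\omega$ vary slowly in $\log u$. The endpoints $u^\nu(\omega(u)\pm1/2)$ are strictly monotone. They define a single peaked curve $g$ with the required summit, for which

$$m_0=u^\nu,\qquad m_1=\omega u^{2\nu},\qquad m_2=(\omega^2+\tfrac1{12})u^{3\nu}.$$

By Lemma A.1(a), $m_k=\rho_k*m_0$ on $(0,\infty)$ for $k=1,2$, with $\rho_k=O_1(u^{k\nu-1})$ there. On $(0,1]$ we have $\rho_k=\lambda_k\Psi_{k\nu}$. Applying the same lemma to $\omega^2u^{3\nu}$, which is $O_J(u^{2\nu})$ on $(0,\infty)$, gives

$$\rho_2=\Psi_{2\nu}/12+O(u^{\nu-1})\quad\text{on }(0,\infty). \tag{17}$$

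Define $T_kY=u^{-(k+1)\nu}\{\rho_k*(u^\nu Y)\}$. These are bounded operators on the bounded continuous functions. Since $\rho_k(0+)=0$ and $\rho_k'=O(u^{k\nu-2})$, the function $T_kY$ is $C^1$, and

$$\|u(T_kY)'\|_\infty\le C\|Y\|_\infty. \tag{18}$$

An interval with length $u^\nu Y>0$ and midpoint $u^\nu T_1Y/Y$ satisfies $\tilde m_1=\rho_1*\tilde m_0$. It also satisfies $\tilde m_2=\rho_2*\tilde m_0$ exactly when

$$\mathcal F(Y):=Y^4/12+(T_1Y)^2-Y\,T_2Y=0. \tag{19}$$

One solution is $Y\equiv1$, and

$$\mathcal F'(1)z=(\tfrac14-\omega^2)z+2\omega T_1z-T_2z .$$

*A second solution on $(0,1]$.* On this interval, $T_ku^\zeta=\lambda_kM_k(\zeta)u^\zeta$ and $\mathcal F'(1)u^\zeta=\chi(\zeta)u^\zeta$. The function $\chi$ tends to $1/4-\kappa^2>0$ at infinity in the closed right half plane, so it has finitely many zeros there. Let $\zeta$ be one with largest real part, $\theta>0$.

Consider the real Banach algebra of series $\sum_{j,l\ge0}c_{jl}w^j\bar w^l$ with $c_{lj}=\overline{c_{jl}}$ and norm $\sum|c_{jl}|$. Let $T_k$ act on it by multiplying $c_{jl}$ by $\lambda_kM_k(j\zeta+l\bar\zeta)$. This action is bounded, and it agrees with the previous definition under the substitution $w=u^\zeta$, $0<u\le1$.

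Let $\mathcal A$ be the subspace of series having only terms with $j+l\ge2$. Because $\chi(\zeta)=\chi(\bar\zeta)=0$, the map

$$(s,Z)\mapsto\mathcal F(1+s(w+\bar w)+Z)$$

sends $\mathbb R\times\mathcal A$ into $\mathcal A$. Its derivative in $Z$ at the origin multiplies $c_{jl}$ by $\chi(j\zeta+l\bar\zeta)$. These numbers are nonzero by the choice of $\zeta$, and they have a nonzero limit. The derivative is therefore invertible.

The implicit function theorem gives, for small $s$, a real solution of (19) on $(0,1]$ of the form

$$Y_s(u)=1+2s\operatorname{Re}u^\zeta+O(u^{2\theta}). \tag{20}$$

It depends smoothly on $s$ in the uniform norm, with $Y_0\equiv1$. Termwise differentiation on $(0,1/2]$ shows that $Y_s-1$ and $T_1Y_s-\kappa$ are $O_j(u^\theta)$ for every $j$.

*Continuation.* Extend $Y_s$ by its value at 1, and call the result $\bar Y_s$. Let $\mathcal C$ be the space of bounded continuous functions on $(0,\infty)$ that vanish on $(0,1]$. The value of $T_kY$ at $u$ depends only on $Y$ on $(0,u]$. Hence $(s,z)\mapsto\mathcal F(\bar Y_s+z)$ takes values in $\mathcal C$ for $z\in\mathcal C$.

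We claim that $\mathcal F'(1)$ is invertible on $\mathcal C$. For $f\in\mathcal C$, the equation $\mathcal F'(1)z=f$ is a Volterra equation of the second kind on $[1,\infty)$ with continuous kernel. It has a unique continuous solution, and $z(1)=0$. For large $u$ we have $\omega=0$, so (5) and (17) give

$$|z(u)|\le4|f(u)|+\{\tfrac13+O(u^{-\nu})\}\sup_{v\le u}|z(v)| .$$

Thus $z$ is bounded, which proves the claim. A second application of the implicit function theorem extends $Y_s$ to a solution of (19) on $(0,\infty)$, with $Y_s\to1$ uniformly as $s\to0$.

*The second curve.* It remains to check that the new intervals are nested. The function $Y_s^3/3-T_2Y_s$ converges uniformly to $1/4-\omega^2$, which is bounded away from zero. Regarding (19) as a scalar equation with $C^1$ coefficients shows that $Y_s$ is $C^1$ and

$$uY_s'=\frac{Y_s\,u(T_2Y_s)'-2(T_1Y_s)\,u(T_1Y_s)'}{Y_s^3/3-T_2Y_s}.$$

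By (18), the numerator converges uniformly to $u(\omega^2)'-2\omega u\omega'=0$. The endpoints $u^\nu(T_1Y_s/Y_s\pm Y_s/2)$ therefore have derivatives

$$u^{\nu-1}\{\nu(\omega\pm\tfrac12)+u\omega'+o(1)\},$$

where the error tends to zero uniformly in $u$ as $s\to0$. By (16), for small $s$ they move strictly monotonically from 0 to $\pm\infty$, at the rate $u^\nu$.

These endpoints define a continuous single peaked curve $h$ with all moments finite. They satisfy (6), so its summit is regular, with order $\beta$ and asymmetry $\kappa$. For $k=1,2$,

$$m_0*\tilde m_k=m_0*\rho_k*\tilde m_0=m_k*\tilde m_0 .$$

All these functions grow polynomially, so the first two peak moments are equal for every $r>0$. Finally, both curves have maximum one, and (20) shows that $\tilde m_0\ne m_0$ when $s\neq0$. Hence their shapes differ. $\square$
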